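\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax Change Detection in High-Dimensional Point Clouds\\ via Noise-Smoothed Total Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the power of permutation tests that see each data window only through its Vietoris--Rips persistence diagram. The windows are two independent i.i.d.\ samples of size $N$ in a fixed dimension $d\ge2$, and our statistic is the sum of their truncated total persistences. When independent noise is added at $O(\log N)$ scales, the degree-zero test is consistent against every pair of distinct distributions, including isometric pairs. For $d\ge6$ it separates any two distributions on the unit ball whose $1$-Wasserstein distance is at least $CN^{-3/(2d)}$. Up to the constant, no test using the raw data does better. Without added noise, the test is consistent for all pairs of distinct densities. It also attains the minimax rate $N^{-2s/(4s+d)}$ for bounded densities whose difference lies in a Sobolev ball of order $s\le d/4$. The main tool is a quantitative convexity inequality for expected total persistence, valid for slowly varying densities across the percolation threshold.
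\end{abstract}

\section{Introduction}

A basic task in monitoring multivariate data is to decide whether two time windows come from the same distribution. Nakayama \cite{Nak} approaches it by computing one persistence diagram per window, comparing the two diagrams, and calibrating the result by random relabeling of the points. That paper establishes moment bounds, stability, and control of false alarms. It does not determine which changes such a procedure can detect, or how small they may be.

There is a natural reason for pessimism, raised in \cite{Nak} and studied in \cite{DHST,VFKS}: different distributions can have the same topological signature. If $Q$ is a translate of $P$, the two observed diagrams have exactly the same joint law as when nothing has changed.

We show that a permutation test can escape this obstruction and even be optimal. A relabeled window is essentially a sample from $(P+Q)/2$, and mixing changes total persistence in a definite direction. One should therefore \emph{add} the total persistences of the two windows. We prove three results, for independent observations, equal window sizes $N$, and fixed $d\ge2$.

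\begin{enumerate}[label=(\arabic*)]
\item \textbf{A convexity inequality.} For densities with Lipschitz logarithms, we bound from below the effect of mixing on truncated total persistence in degree zero (Theorem~\ref{thm:convex}). The bound is quadratic in the difference of the densities and needs no upper bound on them.

\item \textbf{Minimax detection for general distributions.} With added noise, the degree-zero test is consistent whenever $P\ne Q$. For $d\ge6$ it attains the optimal Wasserstein separation rate $N^{-3/(2d)}$ over all distributions on the unit ball, with no logarithmic loss (Theorem~\ref{thm:main}). The exponent improves when the support has a smaller known dimension, down to six. The noise cannot simply be omitted (Remark~\ref{rem:noise}).

\item \textbf{Detection without added noise.} The degree-zero test on the original data is consistent for all distinct densities, and minimax for bounded densities with a Sobolev difference of order $s\le d/4$. Under an additional lower bound on the densities, every homological degree detects changes at a polynomial rate (Theorem~\ref{thm:density}).
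\end{enumerate}

\section{Background and Related Work}

\subsection{Two-Sample Testing for Point Clouds}

The optimal rates for unrestricted tests are known. Do Ba et al.\ \cite{DNNR} found the Wasserstein rate for $d\ge6$, up to logarithms, by a multiscale reduction to discrete testing. Chan et al.\ \cite{CDVV} solved the discrete problem up to constants. Section~\ref{sec:general} adapts that reduction and a weighted Cauchy--Schwarz step from \cite{CDVV}. For smooth densities see \cite{Ing,LY}. What is new here is that persistence diagrams attain these rates.

Total persistence in degree zero is the length of the minimal spanning tree. For a compactly supported density $f$, Steele \cite{Ste} showed that it is asymptotically proportional to $N^{1-1/d}\int f^{1-1/d}$. Hero et al.\ \cite{HMMG} used the resulting Jensen difference of R\'enyi entropies to compare samples, and this is the closest precursor of our statistic. A law of large numbers, however, gives no control over alternatives that shrink with $N$. The Friedman--Rafsky test \cite{FR}, shown to be consistent for densities in \cite{HP}, is a different procedure: it uses the labeled spanning tree of the pooled sample.

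\subsection{Inference from Persistence Diagrams}

Permutation tests for populations of diagrams go back to \cite{RT}. Recent minimax theory \cite{HKK,BMMV} assumes many independent diagrams and measures separation between their intensity functions or mean embeddings. We have one point cloud per window, measure separation between the data distributions themselves, and compete with all tests.

\section{Total Persistence and Convexity Bounds}

\subsection{Truncated Total Persistence}

Throughout, $d\ge2$, homology has coefficients in a field, and $B(x,r)$ is a closed ball. We write $|\cdot|$ for Euclidean norm and for volume. For a finite or locally finite cloud $\mathbf x$, the graph $G_r(\mathbf x)$ joins points at distance at most $r$. Its components are the \emph{$r$-clusters}, and its clique complex is the Vietoris--Rips complex, with Betti numbers $\beta_\ell(\mathbf x,r)$.

For a finite cloud and a cutoff $S>0$, the total length of the degree-$\ell$ bars inside $[0,S]$ is
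\[
\mathcal L_\ell^S(\mathbf x)=\int_0^S\beta_\ell(\mathbf x,r)\,dr .
\]
To have the same sign convention in all degrees, set
\[
F_0^S(\mathbf x)=S\,\#\mathbf x-\mathcal L_0^S(\mathbf x),\qquad F_\ell^S=\mathcal L_\ell^S\quad(\ell\ge1).
\]
Then $0\le F_\ell^S(\mathbf x)\le S(\#\mathbf x)^{\ell+1}$.

Fix a partition of $\R^d\setminus\{0\}$ into $n_d$ cones of angular diameter less than $\pi/3$. Two points of $B(0,r)$ in the same cone are within distance $r$, so at most $n_d$ different $r$-clusters meet a ball of radius $r$. Hence
\begin{equation}\label{eq:addone}
|F_0^S(\mathbf x\cup\{y\})-F_0^S(\mathbf x)|\le n_dS .
\end{equation}

Let $\Pi=\Pi_\lambda$ be a Poisson process with intensity $\lambda$. We use two standard facts \cite{LP}. The Mecke formula states that
\[
\E\sum_{y\in\Pi}h(y,\Pi\setminus\{y\})=\int\E h(y,\Pi)\lambda(y)\,dy
\]
for $h\ge0$, and likewise for tuples of points. The perturbation formula states that, for integrable intensities and $F$ of polynomial growth in the number of points,
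\begin{equation}\label{eq:perturb}
\frac{d^2}{dt^2}\E F(\Pi_{\lambda+t\delta})\Big|_{t=0}
=\iint\E\bigl[D^2_{x,y}F(\Pi_\lambda)\bigr]\delta(x)\delta(y)\,dx\,dy .
\end{equation}
Here $\delta/\lambda$ is bounded and $D^2_{x,y}F(\Pi)=F(\Pi\cup\{x,y\})-F(\Pi\cup\{x\})-F(\Pi\cup\{y\})+F(\Pi)$. We denote \eqref{eq:perturb} by $H_\lambda(\delta)$ when $F=F_\ell^1$.

\begin{definition}[Jensen Gap]
For probability densities $f,g$, put $m=(f+g)/2$, $\Delta=f-g$, and
\[
J_\ell^S(f,g)=\E F_\ell^S(\Pi_{Nf})+\E F_\ell^S(\Pi_{Ng})-2\,\E F_\ell^S(\Pi_{Nm}).
\]
\end{definition}

Set $\lambda_t(x)=NS^d(g+t\Delta)(Sx)$ and $\delta(x)=NS^d\Delta(Sx)$. Scaling and Taylor's formula give
\begin{equation}\label{eq:taylor}
J_\ell^S(f,g)=S\int_0^1\min(t,1-t)\,H_{\lambda_t}(\delta)\,dt .
\end{equation}

\subsection{Convexity in Degree Zero}

In this subsection, positive constants $c,C$ depend only on $d$ and may change from line to line.

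\begin{theorem}[Quantitative Convexity]\label{thm:convex}
There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Let $N,S>0$, and let $f,g$ be positive probability densities whose logarithms are $(\varepsilon_0/S)$-Lipschitz. Then
\[
J_0^S(f,g)\ \ge\ N^2S^{d+1}\int_{\R^d}\frac{c\,\Delta^2-CS^2|\nabla\Delta|^2}{(1+NS^dm)^{1+1/d}}\,dx .
\]
\end{theorem}

Let $\nu_r(x,y)$ be the number of $r$-clusters of $\Pi$ that meet both $B(x,r)$ and $B(y,r)$. Counting components shows that
\[
D^2_{x,y}\beta_0(\Pi,r)=(\nu_r(x,y)-1)_+-\mathbf 1\{\nu_r(x,y)=0,\ |x-y|\le r\}.
\]
Define the bounded, symmetric, nonnegative kernels
\[
a_r(x,y)=\mathbf 1\{|x-y|\le r\}\,\Prob(\nu_r(x,y)=0),\qquad b_r(x,y)=\E(\nu_r(x,y)-1)_+ .
\]
Then
\begin{equation}\label{eq:hessian}
H_\lambda(\delta)=\int_0^1\!\iint(a_r-b_r)(x,y)\,\delta(x)\delta(y)\,dx\,dy\,dr .
\end{equation}
The difficulty lies in $b_r$. It has the unfavorable sign, and it has long range wherever $\lambda r^d$ is near the percolation threshold. We treat near and far pairs separately, in four lemmas.

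Call an integrable intensity \emph{$(R,\varepsilon)$-regular}, where $R>0$ and $0<\varepsilon\le1$, if $\lambda(0)=1$ and $\log\lambda$ is $(\varepsilon/R)$-Lipschitz. For such $\lambda$ and $r\le R$, and also for $\lambda\equiv1$,
\begin{equation}\label{eq:basic}
a_r(0,y)\le e^{-cr^d},\qquad
\Prob\bigl(\text{two distinct $r$-clusters meet }B(0,2r)\bigr)\le Cr^{2d}e^{-cr^d}.
\end{equation}
For the first bound, $\nu_r(0,y)=0$ and $|y|\le r$ force $B(y/2,r/2)$ to be empty. The second event requires two points in $B(0,2r)$. It also requires an empty cube among the grid cubes of side $r/(2\sqrt d)$ that meet this ball. In particular, $b_r(0,y)\le Cr^{2d}e^{-cr^d}$.

For $L>2\rho$, let $\mathcal A(\rho,L)$ be the event that, for some $r\le\rho$, two distinct $r$-clusters of $\Pi\cap B(0,L)$ both meet $B(0,\rho)$ and both leave $B(0,L-\rho)$. By stopping paths when they first leave $B(0,L-\rho)$, we see that this event decreases in $L$, and that it occurs whenever $\Pi$ itself has two such clusters.

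\begin{lemma}[Locality]\label{lem:local}
For a homogeneous Poisson process, $\Prob(\mathcal A(\rho,L))\to0$ as $L\to\infty$. Consequently, if a sequence of intensities converges locally uniformly to a positive constant, then $a_r(0,y)$ and $b_r(0,y)$ converge to their values for that constant intensity.
\end{lemma}

\begin{proof}
We use Alexander's simultaneous uniqueness theorem \cite{Ale}: for a homogeneous Poisson process, almost surely, $G_r(\Pi)$ has at most one infinite component for every $r$.

Suppose that $\mathcal A(\rho,L)$ occurs for all large $L$, with radii $r_L$. Along a subsequence, the two clusters contain the same two points of $B(0,\rho)$, the radii converge to some $r$, and either $r_L\ge r$ throughout or $r_L<r$ throughout. On each bounded region, $G_{r_L}$ eventually equals $G_r$ in the first case. In the second it eventually equals the graph $G_r^-$ of edges shorter than $r$. The two points lie in distinct infinite components of the limit graph.

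For $G_r$ this has probability zero. If $G_r^-\ne G_r$, then $r=|p-q|$ for some $p,q\in\Pi$, and $G_r^-(\Pi\setminus\{p,q\})$ still has at least two infinite components. By the Mecke formula the expected number of such pairs is zero, because $G_r^-=G_r$ almost surely for each fixed $r$. This proves the first claim.

Outside $\mathcal A(|y|+r,L)$, the number $\nu_r(0,y)$ is unchanged when $\Pi$ is restricted to $B(0,L)$. The laws of these restrictions converge in total variation, which gives the second claim.
\end{proof}

\begin{lemma}[Near Pairs]\label{lem:near}
There is $c_0=c_0(d)>0$ such that, for every $L\ge1$, there is $\varepsilon>0$ for which all $R>0$ and all $(R,\varepsilon)$-regular intensities satisfy
\begin{equation}\label{eq:near}
\int_0^R\!\int_{|y|\le Lr}(a_r-b_r)(0,y)\,\lambda(y)\,dy\,dr\ \ge\ c_0\min(1,R)^{d+1}.
\end{equation}
\end{lemma}

\begin{proof}
We begin with a constant intensity $t$. Put
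\[
q_r(t)=\int_{|y|\le Lr}(a_r-b_r)(0,y)\,dy ,
\]
which is continuous in $t$ by Lemma~\ref{lem:local}. Let $\kappa(t)$ be the expected reciprocal size of the $1$-cluster of the origin in $\Pi_t\cup\{0\}$. This function is nonincreasing, and $1-\kappa(t)\sim|B(0,1)|\,t/2$ as $t\to0$. For cubes $\Lambda\uparrow\R^d$, the Mecke formula gives
\[
|\Lambda|^{-1}\E\beta_0(\Pi_t\cap\Lambda,r)\longrightarrow t\kappa(tr^d).
\]
The functions on the left are $n_d$-Lipschitz in $t$, so $\kappa$ is continuous.

Apply \eqref{eq:perturb} with $\delta=\mathbf 1_\Lambda$ and discard the pairs with $|x-y|>Lr$, on which $D^2_{x,y}\beta_0\ge0$. The kernels in $\Lambda$ converge to those in $\R^d$, since connected points are joined by a finite path. We obtain $\partial_t^2[t\kappa(tr^d)]\ge-q_r(t)$ in the sense of distributions.

Let $\psi(t)=\int_0^Rt\kappa(tr^d)\,dr$. The substitution $r'=t^{1/d}r$ gives
\[
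\psi'(t)=\frac{d-1}d\int_0^R\kappa(tr^d)\,dr+\frac Rd\,\kappa(tR^d).
\]
The last term is nonincreasing. Differentiating the first term by the same substitution yields, again as distributions,
\[
\int_0^Rq_r(t)\,dr\ \ge\ -\psi''(t)\ \ge\ \frac{d-1}{d^2t}\int_0^R\bigl[\kappa(tr^d)-\kappa(tR^d)\bigr]dr .
\]
The outer expressions are continuous in $t$, so their inequality holds at $t=1$. There the right side is nondecreasing in $R$ and of order $R^{d+1}$ as $R\to0$. Thus
\begin{equation}\label{eq:homog}
\int_0^Rq_r(1)\,dr\ge c\min(1,R)^{d+1},
\end{equation}
with $c$ independent of $L$.

Now let $\lambda$ be regular. If $R$ is small, then $a_r(0,y)\ge1/2$ for $|y|\le r\le R$. By \eqref{eq:basic}, the left side of \eqref{eq:near} is then at least $cR^{d+1}-C_LR^{3d+1}$, where $C_L$ depends on $d$ and $L$. This proves the claim for $R\le R_0(L)$.

Finally, take any sequence of regular intensities with $R\ge R_0(L)$ and $\varepsilon\to0$. It converges locally uniformly to $1$. The inner integral in \eqref{eq:near}, for $r\le R$, and $q_r(1)$ are both bounded in absolute value by $C_Lr^de^{-cr^d}$. By Lemma~\ref{lem:local} and dominated convergence, the difference between the left sides of \eqref{eq:near} and \eqref{eq:homog} tends to zero. This proves the remaining case.
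\end{proof}

For far pairs we compare two ways of joining clusters: inserting a point and increasing the radius. Comparisons of this kind originate with Aizenman and Grimmett \cite{AG}. We need one whose cost is only polynomial in the local intensity.

Let $z_i$ be the point of $\Pi$ nearest the origin in the $i$-th cone, if there is one. Every $r$-cluster meeting $B(0,r)$ contains some $z_i\in B(0,r)$. Fix $i<j$. Call $r$ \emph{active} if $z_i$ and $z_j$ lie in $B(0,r)$ and belong to distinct $r$-clusters $\mathcal C_i$ and $\mathcal C_j$. For active $r$, set
\[
\phi(y)=\max\{\dist(y,\mathcal C_i),\dist(y,\mathcal C_j)\},\qquad U_r=\{\phi\le r\},\qquad\Sigma_r=\{\phi=r\}.
\]
Otherwise let both sets be empty. Then $b_r(0,y)\le\sum_{i<j}\Prob(y\in U_r)$. We write $\mathcal H^{d-1}$ for surface measure.

\begin{lemma}[Volume Is Controlled by Area]\label{lem:surgery}
Let $\lambda$ be an integrable intensity, and let $\Lambda$ be an open cube of side $8r$ disjoint from $B(0,r)$, with $\lambda_\Lambda=\sup_\Lambda\lambda<\infty$. Then
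\[
\E|U_r\cap\Lambda|\le C(1+\lambda_\Lambda r^d)\,r\,\E\mathcal H^{d-1}(\Sigma_r\cap\Lambda).
\]
\end{lemma}

\begin{proof}
Let $0<\theta\le|B(0,1)|/2$, and let $V$ be the event $|\Lambda\setminus U_r|\le\theta r^d$. Outside $V$, the relative isoperimetric inequality in a cube gives
\[
|U_r\cap\Lambda|\le8^d\theta^{-1}\min\{|U_r\cap\Lambda|,|\Lambda\setminus U_r|\}\le C\theta^{-1}r\,\mathcal H^{d-1}(\Sigma_r\cap\Lambda).
\]

On $V$, the set $U_r$ comes within $r$ of the center of $\Lambda$. Hence some $p\in\mathcal C_i$ lies within $2r$ of the center. This point differs from $z_i$, and it belongs to
\[
O=\{y\in\Lambda:\dist(y,\mathcal C_j)>r\},
\]
a set of volume at most $\theta r^d$.

Delete $p$. This leaves $z_i$, $z_j$, $\mathcal C_j$ and $O$ unchanged. The cluster of $z_i$ still contains the predecessor $p'$ of $p$ on a shortest path from $z_i$ to $p$, and $B(p',r)\subset\overline\Lambda$. Therefore $\Pi\setminus\{p\}$ belongs to the event
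\[
V'=\bigl\{r\text{ is active},\ |O|\le\theta r^d,\ |U_r\cap\Lambda|\ge\tfrac12|B(0,r)|\bigr\}.
\]
The Mecke formula and Markov's inequality now give
\[
\Prob(V)\le\E\Bigl[\mathbf 1_{V'}\int_O\lambda\Bigr]\le\theta\lambda_\Lambda r^d\,\Prob(V')\le C\theta\lambda_\Lambda\E|U_r\cap\Lambda| .
\]
Combining the two cases,
\[
\E|U_r\cap\Lambda|\le C\theta^{-1}r\,\E\mathcal H^{d-1}(\Sigma_r\cap\Lambda)+C\theta\lambda_\Lambda r^d\,\E|U_r\cap\Lambda| .
\]
Choose $\theta=c/(1+\lambda_\Lambda r^d)$ with $c$ small, and absorb the last term.
\end{proof}

\begin{lemma}[Far Pairs]\label{lem:far}
For every $\gamma>0$ there are $L\ge1$ and $\varepsilon>0$ for which all $R>0$ and all $(R,\varepsilon)$-regular intensities satisfy
\begin{equation}\label{eq:far}
\int_0^R(1+r^d)\int_{|y|>Lr}\frac{b_r(0,y)\,\lambda(y)}{1+\lambda(y)r^d}\,dy\,dr\ \le\ \gamma\min(1,R)^{d+1}.
\end{equation}
\end{lemma}

\begin{proof}
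Put $\chi(r)=r(1+r^d)$, and take $L$ so large that $L'=L-8\sqrt d>2$. Tile space by cubes of side $8r$. Those meeting $\{|y|>Lr\}$ lie in $\{|y|>L'r\}$, and $\lambda$ varies on each by a bounded factor. By Lemma~\ref{lem:surgery}, the left side of \eqref{eq:far} is at most $C$ times the sum over $i<j$ of
\begin{equation}\label{eq:area}
\E\int_0^R\chi(r)\int_{\Sigma_r\cap\{|y|>L'r\}}\lambda\,d\mathcal H^{d-1}\,dr .
\end{equation}

Fix $i<j$, and let $\tau$ be the smallest radius at which $z_i$ and $z_j$ are connected. Let $\mathcal E$ be the event that $\max(|z_i|,|z_j|)<\tau\le R$ and that, at radii just below $\tau$, the clusters of $z_i$ and $z_j$ both leave $B(0,(L'-1)\tau)$. We claim that \eqref{eq:area} is at most $2\E[\chi(\tau);\mathcal E]$.

Given $\Pi$, the active radii in $(0,R]$ form, up to finitely many points, finitely many open intervals $I$ on which $\mathcal C_i$ and $\mathcal C_j$ are constant. On each, $\phi=\phi_I$ is a fixed $1$-Lipschitz function. By the coarea formula, the contribution of $I$ is at most
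\[
\int\chi(\phi_I(y))\,\mathbf 1\{\phi_I(y)\in I,\ |y|>L'\phi_I(y)\}\,\lambda(y)\,dy .
\]
Insert into $\Pi$ a point $y$ counted by this integral, and put $r=\phi_I(y)$. The points $z_i,z_j$ are unchanged. They are connected through $y$ at radius $r$. They are not connected at a smaller radius, because $y$ is then not adjacent to one of $\mathcal C_i,\mathcal C_j$.

Thus $\Pi\cup\{y\}$ lies in $\mathcal E$ and has $\tau=r$, and $y$ belongs to a pair of points at distance exactly $\tau$. In particular, $y$ is counted for only one interval $I$. Almost surely all interpoint distances are distinct, so the Mecke formula proves the claim.

By \eqref{eq:basic}, $\Prob(\mathcal E,\ r<\tau\le2r)\le Cr^{2d}e^{-cr^d}$. A dyadic sum gives $\E[\chi(\tau);\mathcal E]\le CR^{2d+1}$ for $R\le1$. This proves \eqref{eq:far} for $R\le R_0(\gamma)$.

For $R\ge R_0(\gamma)$, it suffices to make $\E[\chi(\tau);\mathcal E]$ uniformly small. First choose $\rho$ so large that $\tau\notin[1/\rho,\rho]$ contributes little, using the same dyadic bound. For the remaining values of $\tau$, the event $\mathcal E$ implies $\mathcal A(\rho,(L'-1)/\rho)$. This event depends only on a bounded region. By Lemma~\ref{lem:local}, its probability becomes arbitrarily small when we take $L$ large and then $\varepsilon$ small.
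\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix $t\in(0,1)$ in \eqref{eq:taylor}, and write $\lambda=\lambda_t$ and $w_t=(1+\lambda)^{-1-1/d}$. Then $\log\lambda$ is $\varepsilon_0$-Lipschitz and $h=\delta/\lambda$ is bounded.

For a point $x$, put $R=\lambda(x)^{1/d}$. Dilation about $x$ by the factor $R$ produces the $(R,\varepsilon_0)$-regular intensity $R^{-d}\lambda(x+\cdot/R)$, and
\[
\lambda(x)w_t(x)\le R^{-1}\min(1,R)^{d+1}\le4\lambda(x)w_t(x).
\]
Take $L$ from Lemma~\ref{lem:far} with $\gamma=c_0/16$, and take $\varepsilon_0$ small enough for Lemmas~\ref{lem:near} and~\ref{lem:far}. Define
\[
K(x,y)=\int_0^1\mathbf 1\{|x-y|\le Lr\}(a_r-b_r)(x,y)\,dr,\qquad\omega_r=\frac\lambda{1+\lambda r^d}.
\]
After undoing the dilation, the two lemmas read
\[
\int K(x,y)\lambda(y)\,dy\ge c_0\lambda(x)w_t(x),\qquad
\int_0^1\!\int_{|x-y|>Lr}b_r(x,y)\frac{\omega_r(y)}{\omega_r(x)}\,dy\,dr\le\frac{c_0}4w_t(x).
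\]
We have
\[
2|\delta(x)\delta(y)|\le\delta(x)^2\frac{\omega_r(y)}{\omega_r(x)}+\delta(y)^2\frac{\omega_r(x)}{\omega_r(y)} .
\]
So the far pairs contribute at least $-\frac{c_0}4\int\delta^2w_t$ to \eqref{eq:hessian}. By symmetry, the near pairs contribute
\[
\iint K(x,y)\Bigl[h(x)^2-\tfrac12\bigl(h(x)-h(y)\bigr)^2\Bigr]\lambda(x)\lambda(y)\,dx\,dy .
\]
The first part is at least $c_0\int\delta^2w_t$. In the second part $b_r$ has the favorable sign and can be dropped. Integrate $\nabla h$ along the segment from $x$ to $y$, and use $a_r(x,y)\le\mathbf 1\{|x-y|\le r\}e^{-c\lambda(x)r^d}$. The amount subtracted is then at most
\[
C\int\lambda^2|\nabla h|^2\int_0^1r^{d+2}e^{-c\lambda r^d}\,dr\,dx\le C\int\bigl(|\nabla\delta|^2+\varepsilon_0^2\delta^2\bigr)w_t .
\]
After decreasing $\varepsilon_0$ once more, we obtain
\[
H_{\lambda_t}(\delta)\ge\int\bigl(\tfrac12c_0\,\delta^2-C|\nabla\delta|^2\bigr)w_t .
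\]

Finally, $2\min(t,1-t)\lambda_{1/2}\le\lambda_t\le2\lambda_{1/2}$ implies
\[
c\,w_{1/2}\le w_t\le C\min(t,1-t)^{-1-1/d}w_{1/2}.
\]
Insert these bounds into \eqref{eq:taylor}. The integral over $t$ converges because $d\ge2$, and a change of variables gives the theorem.
\end{proof}

\subsection{Convexity in All Degrees at Small Cutoffs}

For bounded densities we can choose the cutoff below the percolation threshold. Small clusters then dominate, as in \cite{Kah2}, and every degree can be treated.

\begin{definition}[Smooth Alternatives]
For $s>0$ and $M\ge1$, let $\mathcal P_0(s,M)$ consist of the pairs of densities with $f,g\le M$ and Sobolev norm $\|\Delta\|_{H^s}\le M$. For $\ell\ge1$, the class $\mathcal P_\ell(s,M)$ requires in addition that
\[
\int_\Omega\Delta^2\ge\|\Delta\|_2^2/M,\qquad\text{where }\Omega=\{x:f,g\ge1/M\text{ on }B(x,1/M)\}.
\]
\end{definition}

\begin{proposition}\label{prop:sparse}
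Let $k=2\ell+2$ and $u=NS^d$. There are $u_0,c,C>0$, depending on $d,\ell,s,M$, such that for $u\le u_0$ and $(f,g)\in\mathcal P_\ell(s,M)$,
\[
J_\ell^S(f,g)\ge NSu^{k-1}\bigl(c\|\Delta\|_2^2-CS^{2s}\bigr).
\]
Moreover, in a cloud of at most $2N$ independent points with densities $f$ or $g$, deleting a given point changes $F_\ell^S$ by at most $CSu^{(k-1)/2}$ in $L^2$.
\end{proposition}

\begin{proof}
The function $F=F_\ell^1$ is additive over $1$-clusters and satisfies $0\le F(\mathbf x)\le2^{\#\mathbf x}$. It vanishes when $\#\mathbf x<k$, because a clique complex with nonzero reduced homology in degree $\ell$ has at least $2\ell+2$ vertices \cite{Kah1}.

Put $\widetilde F(\mathbf x)=\sum_{\mathbf y\subset\mathbf x}(-1)^{\#\mathbf x-\#\mathbf y}F(\mathbf y)$. Then $|\widetilde F(\mathbf x)|\le4^{\#\mathbf x}$, and $\widetilde F$ vanishes unless $\mathbf x$ is a single cluster of at least $k$ points. M\"obius inversion and the Mecke formula give $\E F(\Pi_\lambda)=\sum_{j\ge k}\frac1{j!}\int\widetilde F\,\lambda^{\otimes j}$. Hence
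\[
H_\lambda(\delta)=\sum_{j\ge k}\iint K_j(x,y)\delta(x)\delta(y)\,dx\,dy,\qquad
K_j(x,y)=\frac1{(j-2)!}\int\widetilde F(x,y,\mathbf z)\,\lambda^{\otimes(j-2)}(\mathbf z)\,d\mathbf z .
\]
For $\lambda=\lambda_t\le Mu$, summing over the $j^{j-2}$ possible spanning trees gives $\int|K_j(x,y)|\,dy\le C(Cu)^{j-2}$. The terms with $j>k$ therefore contribute at most $Cu^{k-1}\|\delta\|_2^2$ in absolute value.

On $k$ points we have $\widetilde F=F$, so $0\le K_k\le Cu^{k-2}\mathbf 1\{|x-y|\le k\}$. For $\ell=0$, $K_2(x,y)=(1-|x-y|)_+$. For $\ell\ge1$, $F$ is positive near the vertex set of a regular $k$-gon of diameter $1/2$, whose complex just below that radius is an $\ell$-sphere. Thus $\int K_k(x,y)\,dy\ge cu^{k-2}$ for all $x$ if $\ell=0$, and for $Sx\in\Omega$ if $\ell\ge1$ and $u_0$ is small.

Symmetrizing as in the preceding proof, and decreasing $u_0$, we get
\[
H_\lambda(\delta)\ge u^{k-2}\Bigl(c\|\delta\|_2^2-C\sup_{|z|\le k}\|\delta(\cdot+z)-\delta\|_2^2\Bigr).
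\]
Here $\|\delta\|_2^2=Nu\|\Delta\|_2^2$. By Plancherel's theorem, splitting the frequencies at $\gamma>0$, the supremum is at most $k^2\gamma^2\|\delta\|_2^2+C\gamma^{-2s}NuS^{2s}$. Choose $\gamma$ small and apply \eqref{eq:taylor}.

For the last claim, the same count of trees shows that the $S$-cluster of the given point has at least $j$ points with probability at most $(Cu)^{j-1}$. If it has exactly $j$ points, the change is at most $2^jS\,\mathbf 1\{j\ge k\}$. Summing over $j$ bounds the second moment by $CS^2u^{k-1}$.
\end{proof}

\section{A Persistence-Based Test for Comparing Random Point Clouds}

\subsection{Definition of the Test}

Let $X$ and $Y$ be independent i.i.d.\ samples of size $N$ from Borel probability measures $P$ and $Q$ on $\R^d$. Fix error levels $\alpha,\beta\in(0,1)$.

\begin{definition}[Persistence Sum Test]\label{def:test}
Let $T_0=F_\ell^S(X)+F_\ell^S(Y)$. Split the pooled sample uniformly at random into two windows of size $N$, independently $n\ge2/\alpha$ times. Let $T_1,\dots,T_n$ be the corresponding sums. The test rejects if
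\[
\widehat p=\frac{1+\#\{i\ge1:T_i\ge T_0\}}{n+1}\le\alpha .
\]
\end{definition}

This is the relabeling algorithm of \cite{Nak} with a different statistic. If $P=Q$, then $T_0,\dots,T_n$ are exchangeable, so the test has level $\alpha$. The following criterion is proved in Appendix~\ref{app:perm}.

\begin{lemma}[From the Jensen Gap to Power]\label{lem:power}
Let $P,Q$ have densities $f,g$. Suppose that deleting a given point from any cloud of at most $2N$ independent points, each with density $f$ or $g$, changes $F_\ell^S$ by at most $v$ in $L^2$. Then the test rejects with probability at least $1-\beta$ whenever
\[
J_\ell^S(f,g)\ge C_\ell\,\frac{v\sqrt N+S}{\alpha\beta}.
\]
\end{lemma}

In degree zero we may always take $v=n_dS$, by \eqref{eq:addone}.

To handle general distributions, let $\xi_0,\xi_1,\dots$ be independent with density proportional to $e^{-|x|}$. Put $\sigma_j=2^{-j}$ and $\zeta_j=\sum_{i\ge j}\sigma_i\xi_i$, so that $\zeta_j$ has the law of $\sigma_j\zeta_0$.

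\begin{definition}[Multiscale Test]\label{def:multi}
Given $D\ge6$ and $c_*\in(0,1]$, set
\[
j_0=\Bigl\lceil\frac{3\log_2N}{2D}\Bigr\rceil,\qquad
\theta_j=\bigl(1+\min\{j,|j-j_0|\}\bigr)^2,\qquad
S_j=c_*\min\{\sigma_j,N^{-1/d}\}.
\]
For each $0\le j\le j_0+\lceil\log_2N\rceil$, add independent copies of $\zeta_j$ to the $2N$ original observations. Apply Definition~\ref{def:test} to the resulting windows, in degree zero, with cutoff $S_j$ and level $\alpha/(4\theta_j)$. Reject if any of these tests rejects.
\end{definition}

Since $\sum_j\theta_j^{-1}<4$, the multiscale test has level $\alpha$.

\subsection{Power for General Distributions}\label{sec:general}

The $1$-Wasserstein distance $d_W(P,Q)$ is the supremum of $\int\varphi\,d(P-Q)$ over $1$-Lipschitz functions $\varphi$.

\begin{theorem}[Universal Consistency and Minimax Separation]\label{thm:main}
There is $c_*=c_*(d)$ such that, for every $D\ge6$, the multiscale test has the following properties.
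\begin{enumerate}[label=(\roman*)]
\item For every fixed pair $P\ne Q$ on $\R^d$, its power tends to $1$ as $N\to\infty$.
\item Suppose that $P,Q$ are supported on a set $\mathcal K\subset B(0,1)$ that can be covered by at most $Ar^{-D}$ balls of radius $r$, for every $r\le1$. Then its power is at least $1-\beta$ whenever
\[
d_W(P,Q)\ge CN^{-3/(2D)},\qquad C=C(d,D,A,\alpha,\beta).
\]
\end{enumerate}
In particular, if $d\ge6$, then (ii) holds with $D=d$ for all distributions on the unit ball.
\end{theorem}

Let $f_j,g_j$ be the densities after adding $\zeta_j$, with difference $\Delta_j$ and average $m_j$. Let $\pi_j$ be the density of $\sigma_j\xi_j$. Then $f_j=f_{j+1}*\pi_j$, $g_j=g_{j+1}*\pi_j$, and $|\nabla\pi_j|=\pi_j/\sigma_j$ almost everywhere. Hence $\log f_j$ and $\log g_j$ are $\sigma_j^{-1}$-Lipschitz, and $m_j\le C\sigma_j^{-d}$. Set
\[
v_j=1+NS_j^dm_j,\qquad I_j=\int\Delta_j^2\,v_j^{-1-1/d}.
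\]
We first bound the gradient term of Theorem~\ref{thm:convex} by the signal at the next scale.

\begin{lemma}[Gradient Bound]\label{lem:grad}
With $C$ depending only on $d$,
\[
\int|\nabla\Delta_j|^2v_j^{-1-1/d}\le C\sigma_j^{-2}I_{j+1}.
\]
\end{lemma}

\begin{proof}
Let $\bar v=1+NS_j^dm_{j+1}$, so that $\bar v\ge v_{j+1}$ and $v_j=\bar v*\pi_j$. By Cauchy--Schwarz,
\[
\sigma_j^2|\nabla\Delta_j|^2\le(|\Delta_{j+1}|*\pi_j)^2\le v_j\,\bigl((\Delta_{j+1}^2/\bar v)*\pi_j\bigr).
\]
The logarithms of $v_j$ and $\bar v$ have Lipschitz constants at most $1/\sigma_j$ and $2/\sigma_j$. Therefore
\[
v_j(x)\ge e^{-|x-y|/\sigma_j}v_j(y)\ge c\,e^{-|x-y|/\sigma_j}\bar v(y).
\]
Since $e^{-(1-1/d)|x|}$ is integrable, $v_j^{-1/d}*\pi_j\le C\bar v^{-1/d}$. Multiply the first display by $v_j^{-1-1/d}$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $e_j=N^{3/2}S_j^dI_j$. Since $\Delta_j^2\le4m_j^2$, we have $e_j\le4\sqrt N$. For $c_*\le\varepsilon_0$, Theorem~\ref{thm:convex}, Lemma~\ref{lem:grad} and $S_j\le2S_{j+1}$ give
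\[
J_0^{S_j}(f_j,g_j)\ge S_j\sqrt N\,(c\,e_j-Cc_*^2e_{j+1}),
\]
where $c,C$ depend only on $d$. Fix $c_*$ so small that
\begin{equation}\label{eq:good}
J_0^{S_j}(f_j,g_j)\ge\tfrac c2S_j\sqrt N\,e_j\qquad\text{whenever }e_{j+1}\le4e_j .
\end{equation}

\emph{Part (i).} The characteristic function of $\zeta_0$ is $\prod_{i\ge0}(1+4^{-i}|t|^2)^{-(d+1)/2}$, which is positive. So $\Delta_0\ne0$. Also $\nabla\Delta_0\in L^2$ and $v_0\le C$. Theorem~\ref{thm:convex} shows that $J_0^{S_0}(f_0,g_0)/(NS_0)$ is bounded away from zero for large $N$. By Lemma~\ref{lem:power}, the power of the test with $j=0$ tends to $1$.

\emph{Part (ii): a large signal is detected.} Let $\Gamma\ge4$ be a sufficiently large multiple of $1/(\alpha\beta)$, and suppose that $e_j\ge\Gamma\theta_j$ for some $j\le j_0$. Let $j'\ge j$ be the first index with $e_{j'+1}\le4e_{j'}$; it exists because the $e_i$ are bounded. As $\theta_{i+1}\le4\theta_i$,
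\[
4\sqrt N\ge e_{j'}\ge4^{j'-j}\,\Gamma\theta_j\ge\Gamma\theta_{j'} .
\]
Thus $j'$ is one of the scales used by the test. By \eqref{eq:good} and Lemma~\ref{lem:power}, that scale rejects with probability at least $1-\beta$.

\emph{Part (ii): small signals force a small distance.} Assume now that $e_j<\Gamma\theta_j$ for all $j\le j_0$. It remains to show that $d_W(P,Q)\le CN^{-3/(2D)}$, where constants may now depend on $d,D,A,\alpha,\beta$.

It suffices to consider $1$-Lipschitz functions $\varphi$ supported in $B(0,2)$: subtract $\varphi(0)$ and truncate between $\pm(2-|x|)_+$. For such a function,
\[
|\varphi(x)|\le Ce^{-|x|/2},\qquad|\varphi-\varphi*\pi_j|(x)\le C\sigma_je^{-|x|/2}.
\]
The second bound holds because $|\varphi(x)-\varphi(x-z)|\le|z|\,\mathbf 1\{|z|\ge|x|-2\}$. We also have $\E|\zeta_{j_0}|\le C\sigma_{j_0}$ and $\int\varphi(\Delta_{j+1}-\Delta_j)=\int(\varphi-\varphi*\pi_j)\Delta_{j+1}$. Telescoping gives
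\begin{equation}\label{eq:telescope}
d_W(P,Q)\le C\sigma_{j_0}+C\sum_{j=0}^{j_0}\sigma_j\int e^{-|x|/2}|\Delta_j|\,dx .
\end{equation}

Let $t_j=4(1+j_0-j)$, and let $E_j$ be the $t_j\sigma_j$-neighborhood of $\mathcal K$. Then $|E_j|\le C\sigma_j^{d-D}t_j^d$. Since $\E e^{|\zeta_0|/2}\le\prod_{i\ge0}(1-2^{-i-1})^{-d}<\infty$, the integral of $|\Delta_j|$ outside $E_j$ is at most $Ce^{-t_j/2}$.

Inside $E_j$, use Cauchy--Schwarz and $\int m_j^{1+1/d}\le C/\sigma_j$:
\begin{align*}
\Bigl(\int_{E_j}e^{-|x|/2}|\Delta_j|\Bigr)^2
&\le I_j\int_{E_j}e^{-|x|}v_j^{1+1/d}\\
&\le C\theta_jN^{-3/2}S_j^{-d}\Bigl[\min(1,|E_j|)+(NS_j^d)^{1+1/d}\sigma_j^{-1}\Bigr]\\
&\le C\theta_j\bigl[N^{-3/2}\sigma_j^{-D}t_j^d+N^{-1/2}\sigma_j^{-1}\bigr].
\end{align*}
In the last step we bounded the minimum by $1$ when $\sigma_j\ge N^{-1/d}$, and by $|E_j|$ otherwise.

Because $\theta_j^{1/2}\le\min(1+j,t_j)$, the resulting sums in \eqref{eq:telescope} are geometric series with polynomial weights. They give
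\[
d_W(P,Q)\le C\bigl(\sigma_{j_0}+N^{-3/4}\sigma_{j_0}^{1-D/2}+N^{-1/4}\bigr)\le CN^{-3/(2D)},
\]
where the last inequality uses $D\ge6$.
\end{proof}

\begin{remark}[Optimality]\label{rem:optimal}
The matching lower bound is known; we recall the argument of \cite[Theorem~16]{DNNR}. On a set of $n$ points, distinguishing $P=Q$ from $\|P-Q\|_1\ge1/2$ with both errors at most $1/3$ requires $N\ge cn^{2/3}$ \cite[Theorem~1]{CDVV}. If the points are $r$-separated, such alternatives have $d_W(P,Q)\ge r/4$.

Suppose that $\mathcal K$ contains $r$-separated sets of at least $cr^{-D}$ points for all small $r$, as the unit ball does with $D=d$. Take $n$ to be a large multiple of $N^{3/2}$. Then no test with both errors at most $1/3$ detects all pairs with $d_W(P,Q)\ge c'N^{-3/(2D)}$, for a small $c'>0$.
\end{remark}

\begin{remark}[Why noise is added]\label{rem:noise}
Let $P$ and $Q$ give different positive weights to the same two points. With probability tending to $1$, each observed window and each half of a random relabeling contains both points. Their diagrams then coincide in every degree. So for any statistic of the unperturbed diagrams, including the PL+JS statistic of \cite{Nak}, the permutation $p$-value tends to $1$ in probability.
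\end{remark}

\subsection{Power without Added Noise}

\begin{theorem}[Distributions with Densities]\label{thm:density}
Apply the test of Definition~\ref{def:test} to the original data.
\begin{enumerate}[label=(\roman*)]
\item With $\ell=0$ and $S=N^{-1/d}$, its power tends to $1$ for every fixed pair of distinct absolutely continuous distributions.
\item Let $\ell\ge0$ and $k=2\ell+2$, and set
\[
\gamma=\frac k{4s+(k-1)d},\qquad S=cN^{-\max(\gamma,1/d)},\qquad\rho_N=N^{-\min(s\gamma,1/4)},
\]
where $c=c(d,\ell,s,M)>0$ is small. The power is at least $1-\beta$ for all $(f,g)\in\mathcal P_\ell(s,M)$ with $\|f-g\|_2\ge C\rho_N$, where $C=C(d,\ell,s,M,\alpha,\beta)$.
\end{enumerate}
\end{theorem}

For $\ell=0$ and $s\le d/4$, this gives $\rho_N=N^{-2s/(4s+d)}$. For $M$ large, that is the minimax separation rate among all tests \cite{Ing,LY}.

\begin{proof}
(i) Let $f_j,g_j$ be the smoothed densities from Section~\ref{sec:general}, now used only in the analysis. By \eqref{eq:addone} and a coupling of the Poisson processes,
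\[
|J_0^S(f,g)-J_0^S(f_j,g_j)|\le2n_dNS\bigl(\|f-f_j\|_1+\|g-g_j\|_1\bigr).
\]
For fixed $j$, Theorem~\ref{thm:convex} therefore gives
\[
\liminf_{N\to\infty}\frac{J_0^S(f,g)}{NS}\ge c\int\frac{\Delta_j^2}{(1+m_j)^{1+1/d}}-2n_d\bigl(\|f-f_j\|_1+\|g-g_j\|_1\bigr).
\]
As $j\to\infty$, we have $f_j\to f$ and $g_j\to g$ in $L^1$, and almost everywhere along a subsequence. By Fatou's lemma the right side is positive for some $j$. Lemma~\ref{lem:power} completes the proof.

(ii) Choose $c\le1$ so that $u=NS^d\le u_0$. We have $\gamma\ge1/d$ exactly when $s\gamma\le1/4$, that is, when $s\le d/4$. In both regimes, $Nu^{k-1}$ is a constant multiple of $\rho_N^{-4}$, and $S^{2s}\le\rho_N^2$. Proposition~\ref{prop:sparse} gives
\[
J_\ell^S(f,g)\ge S\rho_N^{-4}\bigl(c'\|\Delta\|_2^2-C'\rho_N^2\bigr),\qquad v\sqrt N+S\le C'S\rho_N^{-2}.
\]
Apply Lemma~\ref{lem:power}.
\end{proof}

\section{Illustration: Gaussian Mixtures}

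Consider the Gaussian mixture models of \cite{Nak}, in which covariances may be singular. By Theorem~\ref{thm:main}(i), the multiscale test is consistent against any two distinct such mixtures.

If all component covariances are at least $\eta I_d$, with $\eta>0$, no added noise is needed. The densities are bounded by $(2\pi\eta)^{-d/2}$, and their characteristic functions by $e^{-\eta|t|^2/2}$. Every pair of them therefore lies in $\mathcal P_0(d/4,M)$ for some $M=M(d,\eta)$. Theorem~\ref{thm:density}(ii) gives power at least $1-\beta$ once
\[
\|f-g\|_2\ge C(d,\eta,\alpha,\beta)\,N^{-1/4},
\]
uniformly in the means, the weights and the number of components. These densities are also positive and continuous. Each fixed pair thus belongs to $\mathcal P_\ell(d/4,M)$ for some $M$, and a change can be detected from loops alone, or from any single higher degree.

In particular, this applies to $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(\mu,I_d)$ with $\mu\ne0$. A level-$\alpha$ test that uses only the two observed diagrams has power at most $\alpha$ against this pair. The persistence sum test has power tending to $1$, and it owes that power to the relabeled windows.

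\section{Discussion and Conclusion}

\subsection{Summary of Contributions}

Permutation tests based on persistence diagrams are not limited to changes that alter the law of the diagram. With added noise, truncated total persistence in degree zero detects every fixed change of distribution. On the unit ball in dimension at least six, it does so at the optimal Wasserstein rate. The proof rests on a convexity inequality in which the long-range effects of percolation are controlled by a comparison of volume and surface area.

\subsection{Perspectives for Future Research}

Our constants depend on $d$ and, because Lemma~\ref{lem:local} is qualitative, some are not explicit. The results therefore say nothing about dimensions that grow with $N$, and we make no claim about performance at practical sample sizes. In dimensions two to five, Theorem~\ref{thm:main} with $D=6$ gives the rate $N^{-1/4}$, which we do not claim is optimal. We also claim no optimality in degrees $\ell\ge1$. An extension of Theorem~\ref{thm:convex} to those degrees, and of the test to dependent observations, remains open.

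\appendix
\section{Error Control for Permutation Testing}\label{app:perm}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Write $F=F_\ell^S$ and $\epsilon=v\sqrt N+S$. Constants here depend only on $\ell$.

Let $Z$ be an i.i.d.\ sample of size $N$ from $p\in\{f,g,m\}$. The deletion bound also holds for samples from $m$, by conditioning on the mixture labels. The Efron--Stein inequality gives $\operatorname{Var}F(Z)\le2Nv^2$.

Couple $Z$ with $\Pi_{Np}$ by taking the first $N$ and the first $N'$ terms of one i.i.d.\ sequence, where $N'$ is an independent Poisson variable with mean $N$. The event $N'\le2N$ contributes at most $v\,\E|N'-N|\le v\sqrt N$ to $\E|F(Z)-F(\Pi_{Np})|$. Its complement contributes at most $CS$, by $F(\mathbf x)\le S(\#\mathbf x)^{\ell+1}$ and the Poisson tail bound. Hence
\[
\E\bigl|F(Z)-\E F(\Pi_{Np})\bigr|\le C\epsilon .
\]

A relabeled window consists of $h$ independent points from $f$ and $N-h$ from $g$, where $h$ is hypergeometric. A sample from $m$ has the same description with a binomial count $h'$. Both counts have mean $N/2$ and variance at most $N/4$, so $\E|h-h'|\le\sqrt N$. Replacing one point changes $F$ by at most $2v$ in $L^1$. It follows that
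\[
\E\bigl|T_0-\E F(\Pi_{Nf})-\E F(\Pi_{Ng})\bigr|\le C\epsilon,\qquad
\E\bigl|T_1-2\E F(\Pi_{Nm})\bigr|\le C\epsilon .
\]

Put $t=2\E F(\Pi_{Nm})+J_\ell^S(f,g)/2$. If $C_\ell$ is large, Markov's inequality gives $\Prob(T_0\le t)\le\beta/2$ and $\Prob(T_1\ge t)\le\alpha\beta/4$. By Markov's inequality again, more than $n\alpha/2$ of $T_1,\dots,T_n$ reach $t$ with probability at most $\beta/2$. So with probability at least $1-\beta$,
\[
\widehat p\le\frac{1+n\alpha/2}{n+1}\le\alpha .\qedhere
\]
\end{proof}

\end{document}
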